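# Support-Free Confidence Sequences with Chi-Square Radius for Online Statistical Model Checking of Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online statistical model checking of Markov decision processes needs bounds on Bellman backups that hold at all times and for all value functions. Kueffner, Meggendorfer, Weininger and Wienhöft obtain such bounds from likelihood-ratio tests, assuming a known set of $d+1$ successors. For almost every distribution, each of their tests has a radius of at least $\frac d2\log t-O(1)$ after $t$ samples. We give a convex, efficiently computable confidence sequence that needs no knowledge of the support, which may even be infinite. At every sample size, its radius is a Chernoff quantile of $\chi^2/2$ plus an explicit correction, with degrees of freedom determined by the successors actually observed. For finite support, the radius is $(1+o(1))\log\log t$. We also prove converses for arbitrary estimators. They determine the required error probability up to a factor $O(d^{3/2})$, and show that the radius $\log\log t+(\frac d2+a)\log\log\log t$ is attainable exactly when $a>1$.

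## 1 Introduction

*Markov decision processes* (MDPs) [19] describe systems in which a controller picks actions and chance picks their outcomes. When the outcome probabilities are unknown, *statistical model checking* (SMC) estimates them from simulations and returns bounds on the optimal value that are correct with probability $1-\delta$, see e.g. [2]. An online model checker decides from the data when to stop. It therefore needs *confidence sequences* [5], whose guarantee covers all sample sizes at once.

Kueffner et al. [15] reduce online SMC to a local task: for one state-action pair, bound the expected successor value for all times and all value functions $V$. Their central result solves this task by inverting a likelihood-ratio test for the whole successor distribution. They prove that the resulting sets are valid, that they converge, and that one can optimise over them efficiently. The intervals have half-width about $\sigma\sqrt{2b/t}$, where $\sigma$ is the standard deviation of $V$. We call $b$ the *radius*. The number of samples needed for a given precision is proportional to it.

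This solution has two limitations. First, its radius grows at least like $\frac d2\log t$, whichever predictor the test uses (Prop. 1). Second, it assumes a known finite support. Known bounds with a $\log\log t$ radius also fix a finite alphabet in advance, and they pay more for its size than the $\chi^2$ limit suggests.

**Contributions.** We remove both limitations and keep validity, convergence and computability (Thms. 1 and 2). Suppose that $d+1\ge2$ distinct successors have been *observed*, with counts $N_r$. Then our radius is at most
$$\frac d2+\sqrt{dx}+x+\sum_{r\text{ observed}}\frac1{N_r},\qquad x=\log\frac1\delta+(1+o(1))\log\log t+O(\log(d+1)).$$
The underlying bound is explicit and holds for every sample size and every distribution on a countable set. It comes from a test built on Abel's identity and a new maximal inequality for that test.

We then characterise the radii that any method can attain on a finite support. One integral governs both directions. It determines the error probability up to a factor $O(d^{3/2})$ (Thm. 3). If it diverges, then for almost every distribution, every estimator is almost surely wrong or too wide infinitely often (Thm. 4).

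### Related Work

*Time-Uniform Bounds.* Dirichlet mixtures give radii of order $d\log t$ [13,16], and the revised version of [15] uses such a mixture. Iterated-logarithm radii for a known finite alphabet are due to Garivier [9], through a union bound over symbols, and to Manole and Ramdas [17], through reverse martingales. The latter is the closest earlier guarantee. It builds on the fixed-time bounds below, so its dimension term is at least the alphabet size minus one. Ours is half of that once the counts are large, and it ignores unobserved successors. Spending confidence over geometric epochs, as we do, is standard [5,11].

*Fixed-Time Bounds.* Agrawal [1] and Guo and Richardson [10] dominate the moment generating function of the log-likelihood ratio by that of a gamma law of shape $d$, whereas the limit has shape $d/2$. Their proofs pass through a likelihood ratio whose alternative is shrunk towards the null, and we take this idea from them. We keep the shrunk ratio as the test statistic, which recovers the shape $d/2$. We also lower its exponents by one, which removes the alphabet size. The resulting alternative is the quasi-multinomial law of Consul and Mittal [4]. Empirical bounds in total variation for infinite supports appear in [3].

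*Lower Bounds.* Farrell [8] and Duchi and Haque [7] show that time-uniform estimation of a scalar requires an iterated logarithm. For Brownian motion, the exact boundaries are given by Kolmogorov's integral test, and Robbins and Siegmund [22] approach them by mixtures. We show that the $d$-dimensional form of this test constrains all value estimators, wherever they centre their intervals.

## 2 Preliminaries

We write $\mathcal D(S)$ for the distributions on a countable set $S$. Logarithms are natural. For bounded $V\colon S\to\mathbb R$, let $Q\cdot V=\sum_rQ(r)V(r)$ and $\operatorname{sp}(V)=\sup V-\inf V$.

### 2.1 Markov Decision Processes

An MDP has states, actions, and a successor distribution $\mathsf P(s,a)$ for each available state-action pair. Its *value* is the maximal probability of reaching a goal set from the initial state. In a finite MDP, a memoryless deterministic strategy attains this maximum. Value iteration computes the value from the *Bellman backups* $\mathsf P(s,a)\cdot V$. Robust value iteration [18] replaces each backup by its infimum or supremum over a set of candidate distributions.

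### 2.2 Statistical Model Checking

Fix a state-action pair with successor distribution $P$, and let $Z_1,Z_2,\dots$ be independent samples from $P$. A *value estimator* maps $Z_{1:t}$ and a bounded $V$ to a closed interval $\mathcal V_t(V)$. It *covers* $Q$ at time $t$ if $Q\cdot V\in\mathcal V_t(V)$ for all $V$. All $V$ are needed because the vectors arising in value iteration depend on the data. The following task is posed in [15] for known finite support.

> **Problem: Online Value Estimation**
>
> **Input:** Samples from an unknown $P\in\mathcal D(S)$, and $\delta\in(0,1)$.
>
> **Output:** A value estimator of *level* $\delta$: for every $P$, with probability at least $1-\delta$ it covers $P$ at all times.

A confidence sequence $\mathcal C_t\subseteq\mathcal D(S)$ solves this problem through the extrema of $Q\cdot V$ over $Q\in\mathcal C_t$.

### 2.3 Existing Methods and Their Radius

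The tests of [15, Sec. 3.3] predict each sample from its predecessors. The product of the predicted probabilities is a probability $q(Z_{1:t})$ that does not depend on the candidate $Q$. With $\hat P_t$ the empirical distribution, the confidence set is
$$\{Q: t\,\mathrm{KL}(\hat P_t\|Q)\le b_t\},\qquad b_t=\log\frac1\delta+\log\frac{\prod_{i\le t}\hat P_t(Z_i)}{q(Z_{1:t})}.\tag{1}$$
A classical argument from universal coding and prequential statistics [6,21] limits this entire family. Let $\sigma^2(V)$ be the variance of $V$ under $P$.

**Proposition 1.** *Let $|S|=d+1\ge2$ and fix any predictor. For Lebesgue-almost every $P$, almost surely $b_t\ge\frac d2\log t-O(1)$, and the interval obtained from (1) has half-width at least $(1-o(1))\,\sigma(V)\sqrt{d\log t/t}$ for every non-constant $V$.*

## 3 Improving Online Value Estimation

We define a new test, turn it into a confidence sequence, and then study its optimality. App. A states the known results that we use, and App. B contains all proofs.

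*Notation.* At time $t$, let $N_r$ be the number of occurrences of $r$, and set
$$K_t=|\{r:N_r\ge1\}|,\qquad H_t=\sum_{r:N_r\ge1}\frac1{N_r}\le K_t .$$
Let $\sigma_t^2(V)$ be the variance of $V$ under $\hat P_t$. Chernoff's bound reads $\Pr[\chi^2_d>2b]\le\psi_d(b)$, where
$$\psi_d(b)=(2b/d)^{d/2}e^{d/2-b}\ \text{ for }b\ge d/2,\qquad \psi_d(b)=1\ \text{ otherwise}.$$
For $x>0$, the *Chernoff quantile* $\beta_d(x)>d/2$ solves $\psi_d(\beta_d(x))=e^{-x}$. It satisfies
$$\beta_d(x)=x+\frac d2+\frac d2\log\frac{2\beta_d(x)}d\le\frac d2+\sqrt{dx}+x.\tag{2}$$
The inequality follows from $\log(1+s+s^2/2)\le s$ at $s=2\sqrt{x/d}$.

### 3.1 The Abel Test

To escape Prop. 1, we let the alternative depend on the candidate. For $\rho>0$ and $\eta=\rho/(\rho+t)$, define
$$E_t^\rho(Q)=\eta^{K_t-1}\prod_{r:N_r\ge2}\Big(\eta+(1-\eta)\frac{\hat P_t(r)}{Q(r)}\Big)^{N_r-1},\tag{3}$$
with value $\infty$ if a denominator vanishes. The formula involves only observed successors.

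For intuition, suppose that all counts are large and $Q$ is close to $\hat P_t$. Then (3) is approximately $(1-\theta)^{(K_t-1)/2}e^{\theta X/2}$, where $X$ is Pearson's statistic and $\theta=1-\eta^2$. This is exactly the variable behind Chernoff's bound for $\chi^2_{K_t-1}$.

The process $E^\rho_t(P)$ is not a martingale in general. However, its conditional expectation decays at a rate controlled by the successors seen *so far*, regardless of how many appear later.

**Lemma 1.** *For every $P\in\mathcal D(S)$, $\rho>0$ and $1\le t\le T$,*
$$\mathbb E[E_T^\rho(P)]=1,\qquad \mathbb E[E_T^\rho(P)\mid Z_{1:t}]\ge\exp\Big(-\frac{K_t(T-t)}{\rho+t}\Big)E_t^\rho(P).$$

The next lemma makes the $\chi^2$ intuition rigorous for every sample.

**Lemma 2.** *Let $a\ge0$ and $E_t^\rho(Q)\le e^a$. If $B\ge\frac{a+(K_t-1)\log(1/\eta)}{1-\eta^2}+H_t$, then every bounded $V$ satisfies*
$$|Q\cdot V-\hat P_t\cdot V|\le\sigma_t(V)\sqrt{\frac{2B}t}+\frac{2(B+K_t)}t\operatorname{sp}(V).\tag{4}$$

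### 3.2 Abel Confidence Sequences

By Lem. 1, one test can serve all times within a factor $e^{1/K_t}$. A *budget* is a family of numbers $\delta_{K,j}\ge0$, for integers $K\ge1$ and $j\ge0$, with sum at most $\delta$. The *default budget* is
$$\delta_{K,j}=\frac{2\delta}{3K(K+1)(j+3)\log^2(j+3)}.$$
It is a budget because $\sum_{i\ge3}1/(i\log^2i)\le1/\log2<3/2$.

At time $t$, put $K=K_t$, $j=\lfloor K\log t\rfloor$, and
$$d_t=\max(K-1,1),\quad x_t=3+\log\frac1{\delta_{K,j}},\quad \eta_*=\sqrt{\frac{d_t}{2\beta_{d_t}(x_t)}},\quad \rho=\frac{\eta_*\,e^{j/K}}{1-\eta_*}.$$
These quantities depend only on $(K,j)$. The *Abel confidence sequence* is
$$\mathcal C_t=\{Q\in\mathcal D(S):E_t^\rho(Q)\le e^2/\delta_{K,j}\}.\tag{5}$$
If $\delta_{K,j}=0$, we set $\mathcal C_t=\mathcal D(S)$ and claim no width bound.

**Theorem 1 (Main theorem).** *Let $S$ be countable, let $P\in\mathcal D(S)$, and fix a budget.*

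1. *Validity: $\Pr[\forall t\ge1.\ P\in\mathcal C_t]\ge1-\delta$.*
2. *Width: For every sample, $\mathcal C_t$ is convex and contains $\hat P_t$. All $Q\in\mathcal C_t$ and all bounded $V$ satisfy (4) with*
$$B=B_t:=\beta_{d_t}(x_t)+H_t .$$
3. *Convergence: Under the default budget, for $t\ge16$,*
$$x_t\le\log\tfrac1\delta+\log\log t+2\log\log\log t+O(\log(K_t+1))$$
*with an absolute constant, and $\sup_{Q\in\mathcal C_t}\|Q-P\|_1\to0$ almost surely. If $P$ has $d+1\ge2$ successors, then almost surely*
$$B_t\le\log\log t+(\tfrac d2+2)\log\log\log t+O(1).$$

*Computability.* Inequality (4) already gives sound backups in closed form. The exact backup is a concave problem in two variables. For $\delta_{K,j}>0$, write $\lambda=1-\eta$ and
$$\varphi_r(q)=(N_r-1)\log(\eta+\lambda\hat P_t(r)/q),\qquad \gamma=x_t-1+(K_t-1)\log(1/\eta).$$

**Theorem 2.** *For every bounded $V$,*
$$\inf_{Q\in\mathcal C_t}Q\cdot V=\sup_{\mu>0,\ \zeta>-\inf V}\Big\{\sum_{r:N_r\ge2}\big[(V(r)+\zeta)q_r+\mu\varphi_r(q_r)\big]-\zeta-\mu\gamma\Big\},$$
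*where $q_r$ is the positive root of*
$$q\,\big(\eta q+\lambda\hat P_t(r)\big)=\frac{\mu\lambda(N_r-1)\hat P_t(r)}{V(r)+\zeta}.$$
*The expression in braces is concave in $(\mu,\zeta)$.*

One evaluation takes $O(K_t)$ operations. Every choice of $(\mu,\zeta)$ gives a sound lower bound, so the optimisation can be stopped early. Upper bounds follow by negating $V$.

### 3.3 Optimality

In this subsection, $S$ is known and $|S|=k=d+1\ge2$. Let $g\colon[1,\infty)\to(0,\infty)$ be non-decreasing and let $C\ge0$. An estimator is *$(g,C)$-narrow* at time $t$ if its interval lengths satisfy
$$|\mathcal V_t(V)|\le2\sigma_t(V)\sqrt{\frac{2g(t)}t}+C\,\frac{g(t)}t\operatorname{sp}(V)\qquad\text{for all }V.$$
The intervals may be centred anywhere. A sample is *balanced* if $N_r\ge k\sqrt t$ for all $r$. Under a distribution of full support, almost surely all sufficiently long samples are balanced. The estimator *attains $(g,C)$ from $n\in\mathbb N$* if it is $(g,C)$-narrow on every balanced sample of length at least $n$. Finally, let
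$$J_n(g)=\int_n^\infty\psi_d(g(t))\,\frac{dt}t .$$

**Theorem 3.**

1. *If $J_n(g)\le\delta/(21k)$, then an Abel confidence sequence of level $\delta$ attains $(g,30)$ from $3n$.*
2. *There is an absolute constant $c_0$ with the following property. For $\delta\le1/5$ and $C\ge0$ there is $n_0=n_0(k,\delta,C)$ such that, if any estimator of level $\delta$ attains $(g,C)$ from some $n\ge n_0$, then $J_n(g)\le c_0\sqrt d\,\delta$.*

The threshold $n_0$ depends neither on $g$ nor on the estimator. Thus, if any method attains a radius from $n\ge n_0$, ours attains it from $3n$ with an error probability larger by a factor $O(d^{3/2})$. This factor adds only $\frac32\log d+O(1)$ to $x$ in (2).

Our second converse also applies to widths that are small only on favourable samples.

**Theorem 4.** *Suppose $J_1(g)=\infty$, and fix any value estimator and any $C\ge0$. For Lebesgue-almost every $P$, almost surely there are infinitely many times at which the estimator fails to cover $P$ or fails to be $(g,C)$-narrow.*

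**Corollary 1.** *Let $\delta\in(0,1)$. Some estimator of level $\delta$ attains $(g,C)$ from $n$, for some $C$ and $n$, if and only if $J_1(g)<\infty$. If $g(t)=\log\log t+(\frac d2+a)\log\log\log t$ for large $t$, this holds if and only if $a>1$.*

### 3.4 Confidence Sequence MDP-SMC

The new sets fit directly into the algorithm of [15]. In a finite MDP with $m$ state-action pairs, run (5) at every pair with the default budget for $\delta/m$. If the support of a pair is known, use it as $S$. Let $\underline v$ and $\overline v$ be the infimum and supremum of the value over all MDPs whose distributions lie in the current sets.

**Corollary 2.** *Under every sampling strategy, with probability at least $1-\delta$ the true value lies in $[\underline v,\overline v]$ at all times. If the supports are known and every pair is sampled infinitely often, then almost surely $\overline v-\underline v=O(\sqrt{\log\log t/t})$, where $t$ is the smallest sample count of a pair.*

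The second claim uses the supports because an unseen transition of tiny probability can change an infinite-horizon value substantially. The local guarantees of Thm. 1 do not use them.

## 4 Analytical Evaluation

We compare (5) with (1) by evaluating the formulas above. We have not run benchmark experiments.

**RQ1: How do the sample counts scale?** Fix a non-constant $V$ and a finite support, and consider the time after which the half-width stays below $\varepsilon$. For the Abel sequence, Thm. 1 bounds this time by $(2+o(1))\,\sigma^2(V)\,\varepsilon^{-2}\log\log(1/\varepsilon)$. For (1) and almost every $P$, Prop. 1 shows that it is at least $(2d-o(1))\,\sigma^2(V)\,\varepsilon^{-2}\log(1/\varepsilon)$. The saving is therefore unbounded as $\varepsilon\to0$.

**RQ2: Is there a gain at moderate sample sizes?** The table lists rounded radii for $t=10^5$, $\delta=0.1$ and $k$ equally frequent successors. For (1) we use the uniform Dirichlet predictor, as in the revised version of [15]. The radii determine the leading terms of the widths.

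| $k$ | 2 | 10 | 50 | 100 |
|---|---|---|---|---|
| $b_t$ in (1), support known | 8 | 45 | 193 | 352 |
| $B_t$, default budget, support unknown | 15 | 32 | 76 | 119 |

With two successors, the cost of the epochs still dominates at this sample size. In the other three cases the Abel radius is smaller. Intersecting both sets, each at level $\delta/2$, retains the advantages of both.

## 5 Conclusion

Online value estimation is possible without knowing the support, with a $\chi^2$ radius in the observed dimension. On finite supports, Abel sequences attain every radius that any method eventually attains.

Our converses concern a single state-action pair and a radius common to all value functions. They do not determine the sample complexity of a whole MDP, and they do not exclude narrower intervals for particular value functions. We also leave open whether the factor $d^{3/2}$ in Thm. 3 can be removed.

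## References

1. Agrawal, R.: Finite-sample concentration of the multinomial in relative entropy. IEEE Trans. Inf. Theory 66 (2020)
2. Ashok, P., Křetínský, J., Weininger, M.: PAC statistical model checking for Markov decision processes and stochastic games. CAV (2019)
3. Cohen, D., Kontorovich, A., Wolfer, G.: Learning discrete distributions with infinite support. NeurIPS (2020)
4. Consul, P.C., Mittal, S.P.: Some discrete multinomial probability models with predetermined strategy. Biometrical J. 19 (1977)
5. Darling, D.A., Robbins, H.: Confidence sequences for mean, variance, and median. PNAS 58 (1967)
6. Dawid, A.P.: Statistical theory: the prequential approach. J. R. Stat. Soc. A 147 (1984)
7. Duchi, J., Haque, S.: An information-theoretic lower bound in time-uniform estimation. COLT (2024)
8. Farrell, R.H.: Asymptotic behavior of expected sample size in certain one sided tests. Ann. Math. Stat. 35 (1964)
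9. Garivier, A.: Informational confidence bounds for self-normalized averages and applications. arXiv:1309.3376 (2013)
10. Guo, F.R., Richardson, T.S.: Chernoff-type concentration of empirical probabilities in relative entropy. IEEE Trans. Inf. Theory 67 (2021)
11. Howard, S.R., Ramdas, A., McAuliffe, J., Sekhon, J.: Time-uniform, nonparametric, nonasymptotic confidence sequences. Ann. Stat. 49 (2021)
12. Janson, S.: Gaussian Hilbert Spaces. Cambridge University Press (1997)
13. Jonsson, A., Kaufmann, E., Ménard, P., Domingues, O.D., Leurent, E., Valko, M.: Planning in Markov decision processes with gap-dependent sample complexity. NeurIPS (2020)
14. Komlós, J., Major, P., Tusnády, G.: An approximation of partial sums of independent RV's, and the sample DF. I. Z. Wahrsch. verw. Gebiete 32 (1975)
15. Kueffner, K., Meggendorfer, T., Weininger, M., Wienhöft, P.: Confidence sequences for online statistical model checking of Markov decision processes. arXiv:2606.25797 (2026). Revised as *Anytime-valid data-driven verification for MDPs*; section numbers refer to the original version.
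16. Lindon, M., Malek, A.: Anytime-valid inference for multinomial count data. NeurIPS (2022)
17. Manole, T., Ramdas, A.: Martingale methods for sequential estimation of convex functionals and divergences. IEEE Trans. Inf. Theory 69 (2023)
18. Meggendorfer, T., Weininger, M., Wienhöft, P.: Solving robust Markov decision processes: generic, reliable, efficient. AAAI (2025)
19. Puterman, M.L.: Markov Decision Processes. Wiley (1994)
20. Riordan, J.: Combinatorial Identities. Wiley (1968)
21. Rissanen, J.: Universal coding, information, prediction, and estimation. IEEE Trans. Inf. Theory 30 (1984)
22. Robbins, H., Siegmund, D.: Boundary crossing probabilities for the Wiener process and sample sums. Ann. Math. Stat. 41 (1970)

## A Additional Definitions and Known Results

*Abel's identity* [20, Ch. 1]. For $a\ge0$, let $\alpha(a,0)=1$ and $\alpha(a,m)=a(a+m)^{m-1}$ for $m\ge1$. Then
$$\sum_{m=0}^L\binom Lm\alpha(a,m)\,\alpha(b,L-m)=\alpha(a+b,L).$$
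Let $M_r(z)$ count the occurrences of $r$ in $z\in S^L$. Induction and monotone convergence give, for summable $a_r\ge0$,
$$\sum_{z\in S^L}\prod_r\alpha(a_r,M_r(z))=\alpha\Big(\sum_ra_r,L\Big).\tag{6}$$

*Gaussian correlation bounds* [12]. Let $G,G'$ be jointly Gaussian standard vectors with cross-covariance $\varrho I$, where $0\le\varrho\le1$. Let $D,D'$ be events determined by $G,G'$ respectively, with probabilities $p,p'$. Gebelein's inequality and Nelson's hypercontractive inequality give
$$\operatorname{Cov}(\mathbf 1_D,\mathbf 1_{D'})\le\varrho\sqrt{pp'},\qquad\Pr[D\cap D']\le(pp')^{1/(1+\varrho)}.\tag{7}$$

*Strong approximation* [14]. A Kiefer process $\mathcal K(y,t)$ is a continuous centred Gaussian process with covariance $(\min(y,y')-yy')\min(t,t')$. It can be coupled with independent uniform variables $U_i$ on $[0,1]$ such that, for each $m\ge2$, with probability $1-O(1/m)$,
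$$\sup_{y\in[0,1]}\Big|\sum_{i\le m}(\mathbf 1_{U_i\le y}-y)-\mathcal K(y,m)\Big|=O(\log^2m).\tag{8}$$
Both implied constants are absolute.

## B Proofs

### B.1 Existing Methods

*Proof (of Prop. 1).* Let $q_0(Z_{1:t})=d!\prod_rN_r!/(t+d)!$. This is the law of the sample when $P$ is uniform on the simplex. Under this law, $q/q_0$ is a non-negative martingale, so it is almost surely bounded. Hence it is $P$-almost surely bounded for almost every $P$. For $P$ of full support, Stirling's formula gives, almost surely,
$$\log\frac{\prod_i\hat P_t(Z_i)}{q_0(Z_{1:t})}=\frac d2\log\frac t{2\pi}-\log d!-\frac12\sum_r\log\hat P_t(r)+o(1).$$
This proves the bound on $b_t$.

For small $s>0$, let $Q_\pm(r)=\hat P_t(r)\big(1\pm s(V(r)-\hat P_t\cdot V)\big)$. Then $\mathrm{KL}(\hat P_t\|Q_\pm)=s^2\sigma_t^2(V)/2+O(s^3)$ and $(Q_+-Q_-)\cdot V=2s\sigma_t^2(V)$. Fix $\epsilon\in(0,1)$ and choose $s$ with $s^2\sigma_t^2(V)=(1-\epsilon)d\log t/t$. Both $Q_\pm$ eventually belong to (1). Letting $\epsilon\downarrow0$ proves the width bound. ∎

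### B.2 The Abel Test

*Proof (of Lem. 1).* Restrict $S$ to the support of $P$ and put $a_r=\rho P(r)$. Substituting the definition of $\alpha$ shows
$$E_t^\rho(P)=\frac{\prod_r\alpha(a_r,N_r)}{\alpha(\rho,t)\prod_rP(r)^{N_r}}.$$
The first claim now follows from (6).

For the second claim, condition on $Z_{1:t}$ and assume $L=T-t\ge1$. Put $w_r=a_r+N_r$ and $W=\sum_rw_r=\rho+t$. Let $M_r$ be the counts among the next $L$ samples. Directly from the definition,
$$\alpha(a_r,N_r+M_r)=\alpha(a_r,N_r)\,\alpha(w_r,M_r)\,(1+M_r/w_r)^{N_r},$$
$$\alpha(\rho,T)=\alpha(\rho,t)\,\alpha(W,L)\,(1+L/W)^t .$$
By (6), the weights $\prod_r\alpha(w_r,M_r)/\alpha(W,L)$ form a distribution on $S^L$. Writing $\mathbb E'$ for its expectation, we obtain
$$\mathbb E[E_T^\rho(P)\mid Z_{1:t}]=E_t^\rho(P)\;\mathbb E'\Big[\prod_rX_r^{N_r}\Big],\qquad X_r=\frac{1+M_r/w_r}{1+L/W}.\tag{9}$$

Fix an observed $r$ and write $w=w_r$. By (6), under the new distribution $M_r=m$ has probability $\binom Lm\alpha(w,m)\alpha(W-w,L-m)/\alpha(W,L)$. For $m\ge1$,
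$$\binom Lm\frac m{w+m}\,\alpha(w,m)=\frac{Lw}{w+1}\binom{L-1}{m-1}\alpha(w+1,m-1).$$
Abel's identity therefore yields
$$\mathbb E'\Big[\frac{M_r}{w+M_r}\Big]=\frac{Lw}{w+1}\cdot\frac{\alpha(W+1,L-1)}{\alpha(W,L)}=\frac{Lw(W+1)}{(w+1)W(W+L)}\ge\frac w{w+1}\cdot\frac L{W+L}.$$
Consequently,
$$\mathbb E'[1/X_r]=\Big(1+\frac LW\Big)\Big(1-\mathbb E'\Big[\frac{M_r}{w+M_r}\Big]\Big)\le1+\frac L{W(w+1)}.$$
By Jensen's inequality and $N_r\le w$, we get $N_r\,\mathbb E'[\log X_r]\ge-N_r\log\mathbb E'[1/X_r]\ge-L/W$. Exactly $K_t$ indices have $N_r>0$. A second application of Jensen's inequality thus bounds the last expectation in (9) from below by $e^{-K_tL/W}$. ∎

*Proof (of Lem. 2).* Write $\lambda=1-\eta$, $\theta=1-\eta^2$ and $\kappa=\lambda/\theta\in[\frac12,1]$.

*Step 1: A scalar inequality.* Let $f(y)=\log(\eta+\lambda/y)+\lambda(y-1)$ for $y>0$. We claim that
$$f(y)\ge\frac{\theta(y-1)^2}{2\max(1,y)}.\tag{10}$$
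Both sides vanish at $y=1$, and
$$f'(y)=(y-1)\,\frac\lambda y\Big(1+\frac\eta{\lambda+\eta y}\Big).$$
For $y\le1$, the factor multiplying $y-1$ is at least $\lambda(1+\eta)=\theta$. For $y\ge1$, we have $\lambda+\eta y\le y$, so this factor is at least
$$\frac\lambda y\Big(1+\frac\eta y\Big)\ge\frac\lambda y\cdot\frac{(1+\eta)(y+1)}{2y}=\frac{\theta(y+1)}{2y^2}.$$
The derivative of $(y-1)^2/(2y)$ is $(y-1)(y+1)/(2y^2)$. Integrating from $1$ proves (10) in both cases.

*Step 2: A quadratic constraint.* For observed $r$, put $y_r=Q(r)/\hat P_t(r)$ and $u_r=y_r-1$. Let $Q_0$ be the mass that $Q$ gives to unobserved successors, so that $\sum_rN_ru_r=-tQ_0$. The hypothesis and (10) give
$$B-H_t\ge\frac1\theta\sum_{r:N_r\ge2}(N_r-1)\log(\eta+\lambda/y_r)\ge\kappa tQ_0+\sum_{r:N_r\ge1}h_r,\tag{11}$$
where
$$h_r=\frac{(N_r-1)u_r^2}{2\max(1,y_r)}+\kappa u_r .$$

If $u_r\ge0$, then $\kappa u_r\ge u_r^2/(2y_r)$, and hence $h_r\ge N_ru_r^2/(2y_r)$.

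If $u_r=-v$ with $0<v\le1$, then, writing $N=N_r$,
$$h_r\ge\frac{(N-1)v^2}2-v\ge\frac N2\Big(v-\frac2N\Big)_+^2-\frac1N.$$
To check the last inequality for $v\ge2/N$, note that the difference of its sides is $v-v^2/2-1/N\ge0$. For $v<2/N$, its left side is at least $-1$ if $N=1$, and at least $-1/(2(N-1))\ge-1/N$ otherwise.

For every $r\in S$, define $\Delta_r=Q(r)-\hat P_t(r)$ if this is non-negative, and $\Delta_r=(\hat P_t(r)-Q(r)-2/t)_+$ otherwise. Inserting the bounds on $h_r$ into (11), and using $\kappa\ge\frac12$ for the unobserved successors, gives
$$\sum_{r:\Delta_r>0}\frac{\Delta_r^2}{\hat P_t(r)+\Delta_r}\le\frac{2B}t .$$

*Step 3: Value functions.* Let $c_r=|V(r)-\hat P_t\cdot V|\le\operatorname{sp}(V)$ and $\Lambda=\sum_r\Delta_rc_r$. By Cauchy–Schwarz,
$$\Lambda^2\le\frac{2B}t\sum_r(\hat P_t(r)+\Delta_r)c_r^2\le\frac{2B}t\big(\sigma_t^2(V)+\operatorname{sp}(V)\Lambda\big).$$
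Thus $\Lambda\le\sigma_t(V)\sqrt{2B/t}+2B\operatorname{sp}(V)/t$. Finally, $|Q(r)-\hat P_t(r)|$ equals $\Delta_r$ for unobserved $r$, and it is at most $\Delta_r+2/t$ for the $K_t$ observed ones. Hence $|Q\cdot V-\hat P_t\cdot V|\le\Lambda+2K_t\operatorname{sp}(V)/t$. ∎

### B.3 Abel Confidence Sequences

*Proof (of Thm. 1). Validity.* Fix $(K,j)$ with $\delta_{K,j}>0$ such that the epoch $[e^{j/K},e^{(j+1)/K})$ contains an integer. Let $T$ be its largest integer and $\rho$ the associated parameter. By Lem. 1, $Y_t=\mathbb E[E_T^\rho(P)\mid Z_{1:t}]$ is a non-negative martingale of mean one.

Suppose that $t$ lies in the epoch, $K_t=K$ and $P\notin\mathcal C_t$. We have
$$\frac{K(T-t)}{\rho+t}\le K(e^{1/K}-1)\le e-1<2,$$
so Lem. 1 gives $Y_t\ge e^{-2}E_t^\rho(P)>1/\delta_{K,j}$. By Ville's inequality, such a $t$ exists with probability at most $\delta_{K,j}$. Summing over $(K,j)$ proves validity.

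*Width.* For $p>0$, the function $q\mapsto\log(\eta+\lambda p/q)$ has second derivative $q^{-2}-\eta^2(\eta q+\lambda p)^{-2}>0$. Hence $\mathcal C_t$ is convex. It contains $\hat P_t$ because $E_t^\rho(\hat P_t)\le1$.

Write $\beta=\beta_{d_t}(x_t)$. Since $\eta_*=\rho/(\rho+e^{j/K})$, we have $\eta_*e^{-1/K}\le\eta\le\eta_*$. Every $Q\in\mathcal C_t$ satisfies $E^\rho_t(Q)\le e^a$ with $a=x_t-1$. By (2),
$$a+(K-1)\log\frac1\eta\le x_t+d_t\log\frac1{\eta_*}=\beta-\frac{d_t}2=\beta(1-\eta_*^2)\le\beta(1-\eta^2).$$
Thus Lem. 2 applies with $B=\beta+H_t$.

*Convergence.* The bound on $x_t$ follows from $j+3\le(K+2)\log t$ and $\log\log t\ge1$ for $t\ge16$.

For every finite $F\subseteq S$, we have $K_t\le|F|+|\{i\le t:Z_i\notin F\}|$. The strong law therefore gives $K_t/t\to0$ almost surely, and then $B_t/t\to0$ by (2). Applying (4) to all $V$ with values $\pm1$ yields
$$\sup_{Q\in\mathcal C_t}\|Q-\hat P_t\|_1\le\sqrt{2B_t/t}+4(B_t+K_t)/t\to0.\tag{12}$$
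Moreover, $\|\hat P_t-P\|_1\to0$ by the strong law and Scheffé's lemma.

If $P$ has $d+1\ge2$ successors, then almost surely $d_t=d$ eventually and $H_t\to0$. The last claim follows because (2) gives $\beta_d(x)=x+\frac d2\log x+O(1)$ for fixed $d$ and $x\to\infty$. ∎

*Proof (of Thm. 2).* Let $v=\inf V$, and let all sums range over $\{r:N_r\ge2\}$. The set $\mathcal C_t$ is defined by $\sum_r\varphi_r(Q(r))\le\gamma$. We claim that the infimum equals the value of the finite convex program
$$\inf\Big\{v+\sum_r(V(r)-v)q_r\ :\ q_r>0,\ \sum_rq_r\le1,\ \sum_r\varphi_r(q_r)\le\gamma\Big\}.$$
Indeed, every $Q\in\mathcal C_t$ gives a feasible point with objective at most $Q\cdot V$. Conversely, the leftover mass of a feasible point can be placed on a state whose value is arbitrarily close to $v$. This preserves the constraint because each $\varphi_r$ is decreasing.

Since $\gamma>0$, the point $q_r=(1-\epsilon)\hat P_t(r)$ is strictly feasible for small $\epsilon>0$, so strong duality holds. Take the multipliers $\zeta+v\ge0$ and $\mu\ge0$ for the two sum constraints. The Lagrangian is the expression in braces in the theorem, with $q$ free. The dual function is finite and concave on the closed quadrant of multipliers, so restricting to the open quadrant does not change its supremum. There, the Lagrangian is minimised at $V(r)+\zeta+\mu\varphi_r'(q_r)=0$, which is the stated quadratic equation. ∎

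### B.4 Optimality

*Proof (of Thm. 3, part 1).* Let $\tau_j=e^{j/k}$. Set $\delta_{k,j}=e^3\psi_d(g(\tau_j))$ if $\tau_{j-1}\ge n$, and set all other entries to zero. By monotonicity,
$$\psi_d(g(\tau_j))\le k\int_{\tau_{j-1}}^{\tau_j}\psi_d(g(t))\,\frac{dt}t .$$
So the entries sum to at most $e^3kJ_n(g)\le\delta$. In particular, $g(\tau_j)>d/2$ whenever $\tau_{j-1}\ge n$.

Consider a balanced sample of length $t\ge3n$. Then $K_t=k$ and $H_t\le t^{-1/2}$. Its index $j$ satisfies $\tau_{j-1}>te^{-2/k}\ge n$, so $\beta_d(x_t)=g(\tau_j)\le g(t)$. Write $g=g(t)$, and note that $1\le2g$ and $k\le4g$. Since $\sigma_t(V)\le\operatorname{sp}(V)/2$,
$$\sigma_t(V)\sqrt{\frac{2(g+H_t)}t}\le\sigma_t(V)\sqrt{\frac{2g}t}+\frac{\operatorname{sp}(V)H_t}{2\sqrt{2gt}}\le\sigma_t(V)\sqrt{\frac{2g}t}+\frac gt\operatorname{sp}(V).$$
Also $2(g+H_t+k)\le14g$. Doubling the half-width in (4) gives $C=30$. ∎

The converses share one argument. If $P$ is far from $\hat P_t$, a narrow estimator cannot cover both $P$ and its mirror image in $\hat P_t$, and the data hardly distinguish the two. The estimator therefore errs on a constant fraction of large deviations. We then show that a weighted count of these deviations concentrates. We begin with a tail estimate.

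**Lemma 3.** *Let $b>0$ and $p=\Pr[\chi_d^2>2b]$. Then $p\log(e/p)\ge\psi_d(b)/(43\sqrt d)$. For fixed $d$, also $\log(e/p)=O(1+b)$.*

*Proof.* Put $a=d/2$. By monotonicity, it suffices to treat $b\ge a$. On $[b,b+1]$, the density $y^{a-1}e^{-y}/\Gamma(a)$ of $\chi_d^2/2$ is at least $b^ae^{-y}/(3b\,\Gamma(a))$. Stirling's bound gives $\Gamma(a)\le3a^{-1/2}(a/e)^a$ for $a\ge\frac12$. Hence
$$p\ge\frac{\sqrt a\,\psi_d(b)}{15b},$$
which implies the second claim. With $v=b/a$, Chernoff's bound gives $\log(e/p)\ge1+a(v-1-\log v)\ge v/4$. Multiplying the two estimates gives $p\log(e/p)\ge\psi_d(b)/(60\sqrt a)$, which implies the first claim. ∎

*Setting.* Fix $c\in(0,1/k)$. Draw $P$ uniformly from $\Theta=\{Q\in\mathcal D(S):\min_rQ(r)\ge c\}$, and then draw the samples from $P$. Probabilities refer to this joint law. Implied constants, and the meaning of "large $n$", depend only on $k$, $c$ and $C$.

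Let $\mathcal T=\{t\in[n,\infty):g(t)\le t^{1/10}\}$. For real $t\in\mathcal T$, write $m=\lfloor t\rfloor$, $\hat P=\hat P_m$ and $\|v\|^2=\sum_rv(r)^2/\hat P(r)$. Let $D_t$ be the event that
$$\min_r\hat P(r)\ge c+t^{-1/3}\quad\text{and}\quad\sqrt{2g(t)}+t^{-1/4}<\sqrt m\,\|P-\hat P\|\le t^{1/10}.\tag{13}$$
Let $\mathrm{Nar}_m$ be the event that the estimator is $(g,C)$-narrow at time $m$. Let $\mathrm{Miss}_m$ be the event that it does not cover $P$ at time $m$.

**Lemma 4 (Reflection).** *For large $n$, every $t\in\mathcal T$ and every event $F$ determined by $Z_{1:m}$,*
$$\Pr[F\cap\mathrm{Nar}_m\cap D_t\cap\mathrm{Miss}_m]\ge\tfrac25\Pr[F\cap\mathrm{Nar}_m\cap D_t].$$

*Proof.* Condition on a sample in $F\cap\mathrm{Nar}_m$ that satisfies the first condition in (13). Let $\mathcal Q$ be the set of vectors $Q$ of total mass one that satisfy the second condition in place of $P$. For $Q\in\mathcal Q$, put $s=\|Q-\hat P\|$ and $u(r)=Q(r)/\hat P(r)-1$. Then
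$$s=O(t^{-2/5}),\qquad\hat P\cdot u=0,\qquad\sigma_m(u)=s,\qquad\max_r|u(r)|\le s/\sqrt c .$$
In particular, $\mathcal Q\subseteq\Theta$ for large $n$. The reflection $Q\mapsto Q'=2\hat P-Q$ preserves $\mathcal Q$ and Lebesgue measure.

Suppose that both $Q$ and $Q'$ are covered. Since $(Q-Q')\cdot u=2s^2$, narrowness at $V=u$ gives
$$2s^2\le2s\sqrt{2g(t)/m}+\frac{2Cg(t)s}{m\sqrt c}.$$
Thus $\sqrt m\,s\le\sqrt{2g(t)}+O(t^{-2/5})$, which contradicts (13) for large $n$. So the reflection maps covered points of $\mathcal Q$ to uncovered ones.

The posterior density on $\Theta$ is proportional to $\prod_rQ(r)^{N_r}$. For $|y|\le\frac12$ we have $|\log\frac{1+y}{1-y}-2y|\le|y|^3$. Together with $\sum_rN_ru(r)=0$, this shows that the log-densities at $Q$ and $Q'$ differ by at most
$$\sum_rN_r|u(r)|^3\le ms^3/\sqrt c=O(t^{-1/5}),$$
which is below $\log\frac32$ for large $n$. The covered part of $\mathcal Q$ therefore has at most $\frac32$ times the posterior mass of the uncovered part. ∎

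Next, put $p_t=\Pr[\chi^2_d>2g(t)]$, $\ell_t=\log(1/p_t)$ and $w_t=1+\ell_t$. For $T>n$, define
$$Y_T=\int_{\mathcal T\cap[n,T]}w_t\mathbf 1_{D_t}\,\frac{dt}t,\qquad I_T=\int_{\mathcal T\cap[n,T]}w_tp_t\,\frac{dt}t .$$
By Lem. 3,
$$J_n(g)\le43\sqrt d\,\sup_TI_T+\int_n^\infty\psi_d(t^{1/10})\,\frac{dt}t .\tag{14}$$
The last integral is finite and tends to zero as $n\to\infty$.

**Lemma 5 (Counting).** *For large $n$, there is $e_n=O(n^{-3/20})$ such that every event $F$ and every $T>n$ satisfy*
$$\big|\mathbb E[Y_T\mathbf 1_F]-I_T\Pr[F]\big|\le\sqrt{40\,I_T\Pr[F]}+e_n .$$

*Proof. Step 1: Gaussian approximation.* Take the coupling (8) independently of $P$. Split $[0,1]$ into consecutive intervals of lengths $P(r)$, and let $Z_i$ name the interval containing $U_i$. Let $G_t(r)$ be the increment of $\mathcal K(\cdot,t)$ over the $r$-th interval, divided by $\sqrt{tP(r)}$. Given $P$, the process $\sqrt t\,G_t$ is a standard Brownian motion in a $d$-dimensional subspace. So the law of the process of Euclidean norms $|G_t|$ does not depend on $P$. The event $D'_t=\{|G_t|>\sqrt{2g(t)}\}$ has probability $p_t$.

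Outside an event of probability $O(t^{-1/3})$, the following statements hold:

- $\min_rP(r)\ge c+2t^{-1/3}$;
- $|G_t|\le t^{1/10}/2$;
- the vector with entries $\sqrt m\,(\hat P(r)-P(r))/\sqrt{P(r)}$ is within $O(t^{-1/3})$ of $G_t$.

The third statement uses (8), and Chebyshev's inequality with $\mathbb E|G_t-G_m|^2=O(1/t)$.

When all three hold, $\max_r|\hat P(r)-P(r)|=O(t^{-2/5})$, so the first condition in (13) is met. Replacing $P$ by $\hat P$ in the denominators changes the norm of the above vector by $O(t^{1/10-2/5})$. Hence $\sqrt m\,\|P-\hat P\|$ is within $t^{-1/4}$ of $|G_t|$ for large $n$. The events $D_t$ and $D'_t$ can then differ only if $|G_t|$ lies in a fixed interval of length $2t^{-1/4}$. As $|G_t|$ has a bounded density, $\Pr[D_t\triangle D'_t]=O(t^{-1/4})$.

Define $Y'_T$ like $Y_T$, with $D'_t$ in place of $D_t$. Then $\mathbb E[Y'_T]=I_T$. On $\mathcal T$, Lem. 3 gives $w_t=O(t^{1/10})$, so $\mathbb E|Y_T-Y'_T|=O(n^{-3/20})$.

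*Step 2: Variance.* The vectors $G_s$ and $G_t$ have correlation $\varrho=e^{-|\log(t/s)|/2}$. The second bound in (7) is at most $\sqrt{p_sp_t}\,e^{-(\ell_s+\ell_t)(1-\varrho)/4}$. Take its geometric mean with the first bound, and then apply the AM–GM inequality. This gives
$$w_sw_t\operatorname{Cov}(\mathbf 1_{D'_s},\mathbf 1_{D'_t})\le\frac{\sqrt\varrho}2\Big(w_s^2p_se^{-\ell_s(1-\varrho)/4}+w_t^2p_te^{-\ell_t(1-\varrho)/4}\Big).$$
For fixed $s$, the substitution $v=\sqrt\varrho$ yields
$$\int_0^\infty\sqrt\varrho\,e^{-\ell_s(1-\varrho)/4}\,\frac{dt}t=8\int_0^1e^{-\ell_s(1-v^2)/4}\,dv\le8\min\Big(1,\frac4{\ell_s}\Big)\le\frac{40}{w_s}.$$
By symmetry, $\operatorname{Var}(Y'_T)\le40I_T$. Cauchy–Schwarz now bounds $|\mathbb E[(Y'_T-I_T)\mathbf 1_F]|$ by $\sqrt{40I_T\Pr[F]}$. Together with Step 1, this proves the lemma. ∎

*Proof (of Thm. 3, part 2).* Take $c=1/(2k)$. For large $n$, samples in $D_t$ are balanced, so $D_t\subseteq\mathrm{Nar}_m$. The event $F=\bigcup_m\mathrm{Miss}_m$ has probability at most $\delta$. Integrating Lem. 4 gives $\frac25\mathbb E[Y_T]\le\mathbb E[Y_T\mathbf 1_F]$. By Lem. 5 and Step 1 of its proof,
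$$\tfrac25(I_T-e_n)\le\delta I_T+\sqrt{40\delta I_T}+e_n .$$
Since $\delta\le\frac15$ and $\sqrt{40\delta I_T}\le I_T/10+100\delta$, we obtain $I_T\le1000\delta+14e_n$. Now (14) proves the claim with $c_0=44000$, once $n_0$ is large enough in terms of $k$, $\delta$ and $C$. ∎

*Proof (of Thm. 4).* Fix $c$ and an integer $m_0$. Let $\Omega$ be the event that the estimator is narrow and covers $P$ at all times $m\ge m_0$.

Let $F$ be determined by finitely many samples. Choose a large $n\ge m_0$ such that $F$ is determined by $Z_{1:n}$. For $m\ge n$, the event $\Omega$ is contained in $\mathrm{Nar}_m$ and disjoint from $\mathrm{Miss}_m$. Integrating Lem. 4 therefore gives
$$\tfrac25\,\mathbb E[Y_T\mathbf 1_{F\cap\Omega}]\le\mathbb E[Y_T\mathbf 1_{F\setminus\Omega}].$$
By (14), $I_T\to\infty$. Dividing by $I_T$ and applying Lem. 5 yields
$$\tfrac25\Pr[F\cap\Omega]\le\Pr[F\setminus\Omega].$$
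By the monotone class theorem, this extends to all $F\in\sigma(Z_1,Z_2,\dots)$. Since $P=\lim_t\hat P_t$ almost surely, $\Omega$ agrees with such an event up to a null set. Taking that event as $F$ gives $\Pr[\Omega]=0$.

By Fubini's theorem, $\Omega$ has probability zero under almost every $P\in\Theta$. A countable union over $m_0$ and rational $c$ finishes the proof. ∎

*Proof (of Cor. 1).* If $J_1(g)<\infty$, then $J_n(g)\to0$, and part 1 of Thm. 3 applies. Conversely, consider an estimator of level $\delta$ that attains $(g,C)$. Under every $P$ of full support, it is almost surely narrow at all large times, and it always covers $P$ with probability at least $1-\delta>0$. By Thm. 4, this forces $J_1(g)<\infty$. For the stated $g$, the function $\psi_d(g(t))$ is of order $1/(\log t\,(\log\log t)^a)$, so the integral converges exactly when $a>1$. ∎

### B.5 Confidence Sequence MDP-SMC

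*Proof (of Cor. 2).* Give each pair its own infinite stream of independent successors, and let the sampling strategy reveal the next entry on each visit. By Thm. 1 and a union bound, with probability at least $1-\delta$ every pair's sets contain its true distribution for all prefixes of its stream. This proves the first claim.

Among MDPs with the given supports, the reachability probability under a memoryless deterministic strategy is a rational function of the transition probabilities, without poles. The value is the maximum of finitely many such functions, so it is Lipschitz near the true MDP. By Thm. 1, the sets almost surely enter such a neighbourhood and stay there. By (12), their diameters are $O(\sqrt{\log\log t/t})$. ∎
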